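# A SIMPLER APPROXIMATION SCHEME FOR TSP ON METRICS WITH BOUNDED GLOBAL GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation dimension of a metric bounds the growth of balls on average, and so tolerates some dense regions. Chan and Gupta [*SIAM J. Comput.*, 41 (2012), pp. 587–617] proved that on metrics of bounded correlation dimension, the traveling salesman problem (TSP) has a randomized $(1+\varepsilon)$-approximation running in subexponential time. We give a short, self-contained proof of their theorem, with a better running time. On an $n$-point metric of correlation dimension $k$, our algorithm finds a tour of expected length at most $1+\varepsilon$ times the optimum in time $\exp\{O(\varepsilon^{-1}\log^3 n)^{k+2}\}$. This is quasi-polynomial for fixed $k$ and $\varepsilon$. The idea is to buy cheap forests on the dense regions before partitioning the metric, and to treat their edges as free afterward. Every cluster then needs only a few portals, so no cluster boundary has to be adjusted and no cluster has to be patched.

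**Key words.** traveling salesman problem, approximation algorithms, correlation dimension

**AMS subject classifications.** 68W25, 68W20

## 1. Introduction

This paper gives a simple approximation scheme for the traveling salesman problem (TSP) on metrics of bounded correlation dimension. The input is a metric $M=(V,d)$ on $n\ge3$ points and a parameter $0<\varepsilon\le1$. We write $\mathsf{OPT}$ for the length of a shortest tour through all the points.

Metric TSP is MAX-SNP hard [PY93], even for Euclidean point sets of unbounded dimension [Tre00]. Approximation schemes exist when the Euclidean dimension [Aro98, Mit99] or the doubling dimension [Tal04, BGK16] is bounded. Both assumptions constrain every neighborhood of the metric. Chan and Gupta [CG12] introduced the *correlation dimension* $\dim_C(M)$, which constrains only the average neighborhood (see Definition 2.1). It is at most a constant times the doubling dimension, yet it can stay bounded when the metric contains $\sqrt n$ equidistant points. Their main theorem is the following.

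THEOREM 1.1 (subexponential scheme; [CG12, Theorems 1.3 and 6.9]). *Fix $k$ and $\delta>0$. On metrics of correlation dimension at most $k$, a randomized algorithm finds a tour of expected length at most $(1+\varepsilon)\mathsf{OPT}$ in time $2^{O(n^\delta\varepsilon^{-O(k)})}$. More precisely, for large $n$ the time is at most $\exp\{(\varepsilon^{-1}2^{\sqrt{\log n\log\log n}})^{4k}\}$.*

### 1.1. Our results and techniques

We derive Theorem 1.1 from a stronger statement. It also answers the question in [CG12] of whether the running time can be improved substantially.

THEOREM 1.2 (quasi-polynomial scheme). *There is a randomized algorithm that, given an $n$-point metric $M$ and $0<\varepsilon\le1$, finds a tour of expected length at most $(1+\varepsilon)\mathsf{OPT}$ in time*
$$\exp\{(c\,\varepsilon^{-1}\log^3 n)^{k+2}\},$$
*where $k=\dim_C(M)$ and $c$ is an absolute constant. The algorithm is not given $k$.*

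The usual method partitions the metric hierarchically at random, routes the tour through a few *portals* in each cluster, and applies dynamic programming. The obstacle here is that a dense cluster may need polynomially many portals.

Chan and Gupta partition first, and then patch the tour at each dense cluster. To bound the total cost of patching, they need the portals of all the clusters at one height to form a single packing. They arrange this by adjusting cluster boundaries at every height whenever a new height is created. The adjustments raise the probability of separating two nearby points, and this loss leads to the term $2^{\sqrt{\log n\log\log n}}$.

We deal with the dense regions before there are any clusters.

*Buying free edges.* At each scale, Markov's inequality shows that few net points have crowded neighborhoods. We buy a forest that connects nearby crowded points, and set the cost of its edges to zero. Under the new costs, every subset of $V$ has a small set of portals (section 3).

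*Partitioning without adjustment.* Since every subset has few portals, a standard random partition can be used unchanged. We partition according to the original distances, and we choose portals and price tours according to the new costs. Each edge of an optimal tour is rerouted through one portal (section 4).

*Sweeping once.* The resulting graph has small pathwidth, so a single left-to-right dynamic program finds its cheapest tour (section 5).

The boundary adjustments and their analysis [CG12, sections 5.2 and 6.1] and the patching argument [CG12, section 6.2] are thus replaced by Lemma 3.1 below. We also need no preliminary reduction of the aspect ratio and no guessing of the dimension. All steps are proved here, including the standard ones.

### 1.2. Related work

The closest work is [CG12], and we know of no other proof of Theorem 1.1. We take from it the observation that dense regions contain a small fraction of a net, while the size of the net gives a lower bound on $\mathsf{OPT}$ [CG12, Lemma 6.8]. Our contribution is to use this observation to change the edge costs, independently of the partition.

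The other ingredients are known. Portals in a random hierarchy are due to Arora [Aro98], and Talwar [Tal04] adapted them to doubling metrics. Contracting a cheap set of edges and paying for it afterward is central to Klein's scheme for planar TSP [Kle05]. Our random partition and its analysis are those of Calinescu, Karloff, and Rabani [CKR04], applied at all scales as by Fakcharoenphol, Rao, and Talwar [FRT04]. Joining a point directly to the portals of all the pieces containing it is a device from low-treewidth embeddings; see, e.g., [CLPP23]. The dynamic program is the usual one for graphs of small width; see [AP89, CS03].

Bartal, Gottlieb, and Krauthgamer [BGK16] obtained a polynomial-time scheme for doubling metrics, and Feldmann and Filtser [FF25] built on their approach for metrics of bounded highway dimension. For bounded correlation dimension, Le [Le20] constructed spanners of sublinear lightness. We use none of these three results.

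## 2. Correlation dimension: Definitions and notation

Logarithms are to base 2. For $N\subseteq V$, let $\mathbf B_N(x,r)=\{y\in N: d(x,y)\le r\}$. A set is an *$r$-packing* if its points are pairwise more than $r$ apart. An *$r$-net* of a set $C$ is an $r$-packing $N\subseteq C$ such that every point of $C$ is within distance $r$ of $N$. Any $r$-packing in $C$ extends greedily to an $r$-net of $C$.

DEFINITION 2.1 (correlation dimension [CG12]). *The correlation dimension $\dim_C(M)$ is the least $k\ge0$ for which*
$$\sum_{x\in N}|\mathbf B_N(x,2r)|\le 2^k\sum_{x\in N}|\mathbf B_N(x,r)| \tag{2.1}$$
*holds for every $r>0$ and every net $N$ of $V$, of any radius.*

Throughout, $k=\dim_C(M)$ and $\Delta$ is the diameter of $M$, so $\Delta\le\mathsf{OPT}$. We charge unit time for arithmetic on distances and for sampling from an interval.

### 2.1. Tours

A *tour* is a closed walk that visits every point. It may repeat points, since shortcutting turns it into a Hamiltonian cycle of no greater $d$-length. By Euler's theorem, we may identify a tour with a connected multigraph on $V$ in which all degrees are even. This makes the following fact immediate.

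FACT 2.2. *If a tour has three or more copies of an edge, deleting two of them leaves a tour.*

For a multiset $A$ of edges, $d(A)$ denotes its total length. We use the same notation for other cost functions.

### 2.2. Scales and nets

Let $L=\lceil\log n\rceil$, and let $R$ be the least power of two with $R\ge80L^2/\varepsilon$. For $0\le i\le L$, put
$$D_i=2^{i-L}\Delta,\qquad r_i=D_i/R,$$
and fix an $r_i$-net $N_i$ of $V$. Thus $D_L=\Delta$ and $D_0\le\Delta/n$.

Since $r_i<\Delta/2$, the net $N_i$ has at least two points. Shortcutting an optimal tour to $N_i$ leaves $|N_i|$ steps, each longer than $r_i$. Hence
$$r_i|N_i|\le\mathsf{OPT}. \tag{2.2}$$

Our bound on the number of portals in a cluster will be
$$b=R^2\cdot\max_{0\le i\le L}\ \frac1{|N_i|}\sum_{x\in N_i}|\mathbf B_{N_i}(x,2D_i)|.$$
Applying (2.1) $\log(2R)$ times reduces the radius from $2D_i$ to $r_i$, at which point each ball contains only its center. Therefore
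$$1\le b\le R^2(2R)^k. \tag{2.3}$$
This is the only use of the correlation dimension in the proof of Theorem 1.2.

## 3. Handling dense regions via free edges

Let $F$ be a set of edges of the complete graph on $V$. Give the edges of $F$ cost zero, and give every other edge $uv$ cost $d(u,v)$. Let $d_F$ be the resulting shortest-path distance. Then $d_F\le d$, and $d_F$ satisfies the triangle inequality, although it may vanish on distinct points. Distances, diameters, and nets refer to $d$ unless $d_F$ is named.

LEMMA 3.1 (free edges). *In polynomial time, one can find a set $F$ of edges such that*

(F1) *$d(F)\le(4L/R)\,\mathsf{OPT}$, and*

(F2) *for each $0\le i\le L$, every set $U\subseteq V$ that has diameter at most $D_i$ under $d$ and is a $2r_i$-packing under $d_F$ has at most $b$ points.*

*Proof.* Call $x\in N_i$ *crowded at scale $i$* if $|\mathbf B_{N_i}(x,2D_i)|>b$. By the choice of $b$ and Markov's inequality, at most $|N_i|/R^2$ points are crowded at scale $i$. Form a graph on these points by joining those at distance at most $2D_i$, and let $F_i$ consist of a spanning tree of each component. Put $F=F_0\cup\dots\cup F_L$. By (2.2),
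$$d(F_i)\le2D_i\cdot\frac{|N_i|}{R^2}=\frac{2r_i|N_i|}{R}\le\frac2R\,\mathsf{OPT}.$$
Summing over the $L+1\le2L$ scales gives (F1).

For (F2), map each $p\in U$ to a point $p'\in N_i$ with $d(p,p')\le r_i$. For distinct $p,q\in U$,
$$d_F(p',q')\ge d_F(p,q)-2r_i>0\qquad\text{and}\qquad d(p',q')\le D_i+2r_i\le2D_i.$$
So the images are distinct and pairwise within distance $2D_i$. If $|U|>b$, there are at least two images, and all of them are crowded at scale $i$. They then lie in one tree of $F_i$, which contradicts $d_F(p',q')>0$. ∎

We fix this set $F$ for the rest of the paper.

## 4. Partitioning and choosing portals

We next build a graph on which TSP is easy. Given an ordering $e_1,\dots,e_m$ of the edges of a graph, the *frontier* $X_t$ is the set of vertices incident both to an edge among $e_1,\dots,e_t$ and to an edge among $e_{t+1},\dots,e_m$. The *width* of the ordering is $\max_t|X_t|$.

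THEOREM 4.1 (portal graph). *In polynomial time, one can sample a connected graph $G$ on $V$, together with an ordering of its edges, such that*

(G1) *the minimum $d_F$-cost of a tour in $G$ has expectation at most $(1+68L^2/R)\,\mathsf{OPT}$, and*

(G2) *the ordering always has width at most $(L+1)b+1$.*

### 4.1. The construction

*Clusters.* For each $0\le i<L$, independently choose a uniform radius $\rho_i\in[D_i/4,D_i/2]$ and a uniform permutation of $V$. Let $c_i(v)$ be the first point of this permutation within distance $\rho_i$ of $v$. The *label* of $v$ is the sequence $(c_{L-1}(v),\dots,c_0(v))$.

For $0\le i\le L$, a *height-$i$ cluster* is a maximal set of points whose labels agree in their first $L-i$ entries. Clusters of different heights are regarded as distinct, even if they are equal as sets. The only height-$L$ cluster is $V$. A cluster of height $i<L$ lies in a ball of radius $\rho_i$. So every height-$i$ cluster has diameter at most $D_i$. If two clusters intersect, the higher one contains the lower one.

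Sort $V$ lexicographically by label, breaking ties arbitrarily. Every cluster is an interval of this order.

*Portals and edges.* For each height-$i$ cluster $C$, let its set of *portals* $U(C)\subseteq C$ be a $2r_i$-net of $C$ under $d_F$. By (F2),
$$|U(C)|\le b. \tag{4.1}$$
The graph $G$ joins each point $v$ to all the portals, other than $v$ itself, of the $L+1$ clusters containing $v$. We call $v$ the *owner* of these edges. An edge that arises from both of its endpoints is kept once, with either endpoint as its owner. Order the edges by the positions of their owners in the sorted order of $V$.

The graph is connected, because a portal of $V$ is adjacent to all other points.

### 4.2. The proof of Theorem 4.1

Let $h(u,v)$ be the least height at which $u$ and $v$ share a cluster. The following estimate is standard [CKR04, FRT04].

LEMMA 4.2 (separation). *For all $u,v\in V$, we have $\mathbf E[D_{h(u,v)}]\le\Delta/n+16L^2d(u,v)$.*

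*Proof.* List the points as $z_1,\dots,z_n$ by nondecreasing distance from the set $\{u,v\}$. Fix $i<L$ and suppose that $c_i(u)\ne c_i(v)$. Let $z_s$ be the first point of the $i$th permutation within distance $\rho_i$ of $\{u,v\}$. Then two events occur:

1. The point $z_s$ precedes $z_1,\dots,z_{s-1}$ in the permutation, since those points are also within $\rho_i$ of $\{u,v\}$.
2. The radius $\rho_i$ lies between $d(z_s,u)$ and $d(z_s,v)$, since otherwise $c_i(u)=c_i(v)=z_s$.

For fixed $s$ these events are independent. The first has probability $1/s$, and the second has probability at most $4d(u,v)/D_i$. As $\sum_{s\le n}1/s\le1+\ln n\le2L$, we get
$$\Pr[c_i(u)\ne c_i(v)]\le8L\,d(u,v)/D_i.$$
If $h(u,v)=i+1$, then $c_i(u)\ne c_i(v)$. Consequently,
$$\mathbf E[D_{h(u,v)}]\le D_0+\sum_{i=0}^{L-1}2D_i\cdot\frac{8L\,d(u,v)}{D_i}\le\frac\Delta n+16L^2d(u,v).\qquad∎$$

*Proof of* (G1). Fix an optimal Hamiltonian cycle. For each of its edges $uv$, let $C$ be the cluster of height $h=h(u,v)$ containing $u$ and $v$. Choose $p\in U(C)$ with $d_F(u,p)\le2r_h$. Replace $uv$ by the walk $u,p,v$, omitting a step if $p\in\{u,v\}$. This walk lies in $G$, and its cost is
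$$d_F(u,p)+d_F(p,v)\le d_F(u,v)+2d_F(u,p)\le d(u,v)+4D_h/R.$$
Together these $n$ walks form a tour in $G$. By Lemma 4.2, its expected cost is at most
$$\mathsf{OPT}+\frac4R\bigl(\Delta+16L^2\,\mathsf{OPT}\bigr)\le\Bigl(1+\frac{68L^2}R\Bigr)\mathsf{OPT}.\qquad∎$$

*Proof of* (G2). Let $v$ be the owner of $e_t$, and let $x\in X_t$. Then $x$ is incident to an edge whose owner is at or before $v$, and to an edge whose owner is at or after $v$.

If $x$ is not a portal of any cluster, it owns all its edges, and so $x=v$. Otherwise, let $C$ be the highest cluster having $x$ as a portal. Every cluster having $x$ as a portal contains $x$, and so is contained in $C$. Hence every edge at $x$ has its owner in $C$. Since $C$ is an interval, it contains $v$.

Thus every point of $X_t$ other than $v$ is a portal of one of the $L+1$ clusters containing $v$. The bound follows from (4.1). ∎

## 5. A quasi-polynomial time $(1+\varepsilon)$-approximation for TSP

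### 5.1. The dynamic program

For completeness, we include the standard exact algorithm for graphs of small width.

LEMMA 5.1. *Given a connected simple graph on $V$ with nonnegative edge costs, and an ordering $e_1,\dots,e_m$ of its edges of width at most $w$, where $w\ge1$, a cheapest tour in the graph can be found in time $n^{O(w)}$.*

*Proof.* By Fact 2.2, we need consider only multisets with at most two copies of each edge. Fix $t<m$, and call a vertex *finished* if it is incident to none of $e_{t+1},\dots,e_m$. A multiset $A$ on $e_1,\dots,e_t$ is *viable* if every finished vertex has even degree in $A$ and is connected by $A$ to $X_t$. Its *type* records the parities of its degrees on $X_t$, and the partition of $X_t$ induced by its components. There are at most $(2n)^w$ types.

Suppose that $A+Z$ is a tour, where $Z$ is a multiset on $e_{t+1},\dots,e_m$. We make two observations.

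*(a) $A$ is viable.* All the tour edges at a finished vertex belong to $A$, so its degree in $A$ is even. Follow the tour from that vertex to the first unfinished vertex. This walk uses only edges of $A$, and it ends in $X_t$.

*(b) If $A'$ is viable and has the same type as $A$, then $A'+Z$ is a tour.* The degrees in $A$ and $A'$ have the same parity at every vertex, so all degrees in $A'+Z$ are even. Take a path in $A+Z$ between two unfinished vertices. Each maximal subpath in $A$ has both ends in $X_t$, and so can be replaced by a path in $A'$. Hence $A'+Z$ connects all the unfinished vertices. By viability, it connects each finished vertex to one of them.

The algorithm starts with a table containing only the empty multiset. For $t=1,\dots,m-1$, it extends each entry by zero, one, or two copies of $e_t$, and keeps one cheapest viable extension of each type. By (a), (b), and induction on $t$, some entry can always be completed to a cheapest tour using the remaining edges. Finally, the algorithm extends the entries by copies of $e_m$ in the same way, and returns the cheapest result that is a tour. Each step examines at most $3(2n)^w$ multisets. ∎

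### 5.2. The algorithm

**Algorithm 1.** Approximating TSP.

1. Compute the nets $N_i$, the number $b$, and the set $F$ of Lemma 3.1.
2. Sample the graph $G$ of Theorem 4.1.
3. Find a tour $T$ in $G$ of minimum $d_F$-cost, using Lemma 5.1.
4. Replace each edge $uv$ of $T$ by a path in the complete graph that realizes $d_F(u,v)$.
5. While some edge has three or more copies, delete two of them. Shortcut the result to a Hamiltonian cycle and return it.

*Proof of Theorem* 1.2. Step 4 produces a tour whose edges outside $F$ have total length $d_F(T)$. By Fact 2.2, the deletions in step 5 leave a tour, and this tour uses each edge of $F$ at most twice. The output therefore has length at most $d_F(T)+2d(F)$. By (G1), (F1), and the choice of $R$, its expected length is at most
$$\Bigl(1+\frac{68L^2}R+\frac{8L}R\Bigr)\mathsf{OPT}\le(1+\varepsilon)\mathsf{OPT}.$$

All steps except step 3 take polynomial time, and no step uses the value of $k$. By (G2) and (2.3), the width in step 3 is at most
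$$(L+1)R^2(2R)^k+1\le L(2R)^{k+2}.$$
Since $2R\le320L^2/\varepsilon$, Lemma 5.1 bounds the running time by
$$\exp\bigl\{O\bigl(L^2(320L^2/\varepsilon)^{k+2}\bigr)\bigr\}\le\exp\{(c\,\varepsilon^{-1}\log^3n)^{k+2}\}$$
for an absolute constant $c$. ∎

*Proof of Theorem* 1.1. Extend a pair of points at distance $\Delta$ to a $(\Delta/2)$-net $N$. With $r=\Delta/2$, inequality (2.1) reads $|N|^2\le2^k|N|$. Hence $k\ge1$, and so $k+2\le3k$.

For fixed $k$ and $\delta$, the exponent in Theorem 1.2 is therefore $O(n^\delta\varepsilon^{-3k})$. Moreover, $c\log^3n\le2^{\sqrt{\log n\log\log n}}$ once $n$ exceeds an absolute constant, which gives the more precise bound. Both bounds increase with $k$, so they also cover metrics of smaller dimension. ∎

## 6. Summary and conclusions

In a metric of bounded correlation dimension, the crowded net points at all scales can be connected locally for a small fraction of the optimal tour length. Once those connections are free, an ordinary random hierarchy and an ordinary dynamic program give a randomized quasi-polynomial approximation scheme for TSP.

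We leave open whether polynomial time can be achieved for fixed $k$ and $\varepsilon$, as it can for doubling metrics [BGK16].
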